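# On Inference of Network Topology and Hidden Information Sources in Cyber-Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a directed cyber-social network can be inferred when its information sources are hidden: their opinions vary in time and are never observed, and their audiences are unknown. The data are one noise-free trajectory of all individuals' opinions. Without confirmation bias, a hidden source can be confused with a social link. We determine when the bias removes this ambiguity. Assume piecewise-linear bias with nondegenerate slopes, generic innate and source opinions, and a full-rank data matrix. Then the weights, audiences, bias parameters and source opinions are uniquely determined, among models with no more sources, if and only if every nonempty set of sources has more followers than members. With $n$ individuals and $q$ followers, $9(q+1)n$ steps suffice. This order is optimal when followers outnumber sources by one. For an unknown, generic analytic bias, the same counting condition guarantees that the social weights are determined by any infinite trajectory whose states and source opinions are dense in some open set.

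## I. Introduction

Recovering a network from the states of its nodes is a basic problem in control, statistics and the study of social systems. Existing exact methods fall into two groups, according to what they assume about the signals that enter the network from outside.

In the first group, these signals are absent or known. Examples are reconstruction through Lyapunov equations [4], identification of nonlinear networks from known excitations [5], [6], and identification from one input–response pair [7]. In the second group, the signals are unobserved but structured. They are sparse in [8], and they are independent latent factors in [9], [10].

The work closest to ours is that of Mao and Akyol [1]. They use the opinion dynamics of [2], in which an individual gives more weight to an information source that agrees with her. They infer the topology and this *confirmation bias* exactly when the sources are held at zero. With bias and uncontrolled sources, their method is exact only for individuals who follow no source. The later work [3] allows noise, but needs sources that cooperate by expressing extreme opinions. The effect of an adversary who controls sources is named in [1] as a future direction.

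In these works the bias is an obstacle, which is overcome by controlling the sources. We ask the reverse question: *can confirmation bias replace both the control and the observation of the sources?* A biased individual responds to a message in a way that depends on her own opinion. Several followers therefore give different nonlinear readings of the same hidden number, and these readings can be checked against each other.

We obtain the following results for noise-free observations of all individuals.

- For piecewise-linear bias with nondegenerate slopes, generic data and a full-rank data matrix, both layers of the network and all messages can be inferred exactly if and only if every nonempty set of sources has more followers than members. No sparsity, stochastic independence or dynamical model of the messages is assumed.
- In this setting $O(qn)$ steps suffice, and we give a matching lower bound when followers outnumber sources by one.
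- For an unknown, generic analytic bias and a sufficiently rich infinite trajectory, the same counting condition suffices for the social weights. If every set of sources has one more follower, only the amplitudes of the bias functions need be generic.

Section II gives the model and three inference problems, which are treated in Sections III–V. Section VI contains examples, Section VII concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. Notation

We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $u^{\circ2}=u\circ u$. For a matrix $M$, the matrix $M_S$ consists of the columns indexed by $S$, and $M_{-j}$ is $M$ without row $j$. A *signing* of $M$ is obtained by changing the signs of any of its entries. Transcendence degree is denoted by $\operatorname{trdeg}$.

There are $n$ individuals and $m\ge1$ sources. Source $d$ has a nonempty audience $\mathbb F_d$, and $\mathbb F(S)=\bigcup_{d\in S}\mathbb F_d$. The set of all followers is $\mathbb I$, and $q=|\mathbb I|$.

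### B. Social Network Model

We take the dynamics of [1], [2], eliminate the resistance parameter, and let the source opinions vary:

$$x_i(k+1)=\ell_i(x(k))+\sum_{d=1}^m g_{id}\big(|x_i(k)-u_d(k)|\big)\big(u_d(k)-s_i\big),\tag{1}$$

$$\ell_i(x)=s_i+\sum_j w_{ij}(x_j-s_i),\qquad x(0)=s .$$

Here:

1. $s\in[0,1]^n$ contains the innate opinions, and $u_d(k)\in[0,1]$ is the *message* of source $d$ at step $k$.
2. $W=[w_{ij}]$ is nonnegative with zero diagonal.
3. $g_{id}$ is positive and strictly decreasing if $i\in\mathbb F_d$, in which case $(i,d)$ is a *link*. Otherwise $g_{id}=0$.
4. $\sum_jw_{ij}+\sum_dg_{id}(0)\le1$ for every $i$.

The piecewise-linear model is

$$g_{id}(r)=\beta_{id}-\gamma_{id}r,\tag{2}$$

with parameters $\theta=(W,\beta,\gamma)$. In [1], all links of individual $i$ share the same values $\beta_i,\gamma_i$.

Put $c_{id}(k)=\gamma_{id}\operatorname{sgn}(x_i(k)-u_d(k))$, with $\operatorname{sgn}0=1$, and put $z(k)=x(k)+s$. Omitting the argument $k$ on the right, (1) and (2) give

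$$x_i(k+1)=\ell_i(x)+\sum_d\big(\beta_{id}+c_{id}(u_d-x_i)\big)(u_d-s_i).\tag{3}$$

With the signs frozen, one step is thus a polynomial map $u\mapsto Cu^{\circ2}+Bu+f_0$, where

$$C=[c_{id}],\qquad B=\beta-\operatorname{diag}(z)\,C .$$

### C. Related Prior Work

When $u\equiv0$, the increments $\Delta(k)=x(k+1)-x(k)$ obey a linear recursion. The method of [1] recovers its matrix by inverting a Gram matrix of increments. We use the same matrix, without the first $n$ steps:

$$P=\sum_{k=n}^{T-1}\Delta(k)\Delta(k)^\top .$$

With hidden sources this recursion is lost, and each step adds $m$ unknowns.

Martinelli [11] gives a general procedure for testing identifiability of a given smooth differential equation with unknown inputs. Our aim is a graph criterion for global uniqueness from a finite record. That nonlinearity can help identification was observed, for known topology and known excitations, in [5], [6].

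Our criterion is a strict form of Hall's marriage condition [12], which also appears in [13]. It plays the role that the row-deletion condition of Anderson and Rubin [9] plays in factor analysis. The idea of bounding the number of experiments by the number of parameters is due to Sontag [14], and a version using transcendence degree appears in [15].

### D. Problem Formulation

Only the opinions $x(k)$ are observed. An *explanation* of them is a model (1) with at most $m$ sources, together with messages, that reproduces them. Its quantities carry a tilde, and missing sources are represented by zero columns. Some bound on the number of sources is needed, since a private source for each individual can absorb any small change of $W$.

**Inference Problem I.** Under the **piecewise-linear bias** (2), infer $\theta$ and all messages from $x(0),\dots,x(T)$.

**Inference Problem II.** With **no bias**, infer $W$.

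**Inference Problem III.** With an **unknown bias model**, infer $W$ from an infinite trajectory.

## III. Inference Problem I

### A. Solvability of Inference Problem I

**Definition 1 (Solvability).** Problem I is *solvable* if every explanation of the form (2) satisfies $\tilde\theta=\theta$ and $\tilde u(k)=u(k)$ for $0\le k<T$, after one relabeling of the sources.

In that case the audiences are determined too, and $m$ is the least number of sources that explains the data. The decisive condition will be

$$|\mathbb F(S)|\ge|S|+1\quad\text{for every nonempty set }S\text{ of sources}.\tag{4}$$

We first exclude accidental cancellations among the slopes.

**Assumption 1.**

(a) If the sources in $S$ can be matched to distinct followers, then every signing of $\gamma_S$ has rank $|S|$.

(b) At least one of the following holds.

- (b1) In every signing of $\gamma$, the row of each follower has a nonzero sum.
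- (b2) For each $d$, every signing of the matrix of powers $[\gamma_{id}^{\,t}]_{i\in\mathbb F_d,\,1\le t\le|\mathbb F_d|}$ is nonsingular.

**Remark 1.** For any audiences, Assumption 1 excludes only the zeros of finitely many nonzero polynomials in the slopes. It holds for *all* slopes when the audiences are disjoint, and in particular for one source. With the shared slopes $\gamma_i$ of [1], it holds for almost all slopes if each source has a follower who follows no other source.

We call the data *generic* if the entries of $s,u(0),\dots,u(T-1)$ are algebraically independent over $\mathbb Q(\theta)$. This holds outside a set of Lebesgue measure zero. In particular, it holds almost surely if $s$ has a density and each $u(k)$ has a conditional density given the past. The sources may therefore collude and react to the opinions.

Three lemmas prepare the main result. The first two show that one sufficiently generic message is determined up to scaling, shifting and relabeling.

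**Lemma 1.** *Let Assumption 1(a) and (4) hold, and let the data be generic. At every step, the numbers $z_i(k)$, $i\in\mathbb I$, are algebraically independent over $\mathbb Q(\theta)$, and*

$$\operatorname{rank}C=m,\qquad\operatorname{rank}[\,C_S\ \ B_S\,]>|S|\quad\text{for all }S\ne\emptyset.\tag{5}$$

*Proof:* See Appendix A.

**Lemma 2.** *Let $f(u)=Cu^{\circ2}+Bu+f_0$ and $\tilde f(v)=\tilde Cv^{\circ2}+\tilde Bv+\tilde f_0$ have coefficients in a finitely generated field $\mathcal E\subset\mathbb R$, and let $C,B$ satisfy (5). Suppose that $f(u)=\tilde f(v)$ for some $u,v\in\mathbb R^m$, where the entries of $u$ are algebraically independent over $\mathcal E$. Then there is a real map*

$$\psi_d(y)=\alpha_dy_{\pi(d)}+\eta_d,\qquad\alpha_d\ne0,$$

*with $\pi$ a permutation, such that $u=\psi(v)$ and $f(\psi(y))=\tilde f(y)$ for all $y$.*

*Proof:* See Appendix B.

An explanation is chosen after the data are seen, so the messages need not be generic with respect to its parameters. The third lemma limits how often this can fail.

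Let $\mathcal K=\mathbb Q(\theta,s)$. For a finitely generated extension $\mathcal L\subset\mathbb R$ of $\mathcal K$, put $\mathcal L_k=\mathcal L(u(0),\dots,u(k-1))$. By (3), $x(k)\in\mathcal L_k^n$. Step $k$ is *$\mathcal L$-free* if the entries of $u(k)$ are algebraically independent over $\mathcal L_k$. A vector $\xi$ is *silent* if $\xi^\top W^re_i=0$ for all $r\ge0$ and $i\in\mathbb I$.

**Lemma 3.** *Let the data be generic, and let $\tau=\operatorname{trdeg}(\mathcal L/\mathcal K)$.*

*(i) At most $\tau$ steps are not $\mathcal L$-free.*

*(ii) Under Assumption 1(b), if $\xi\in\mathcal L^n$ is not silent, then $\xi^\top x(k)\in\mathcal L$ for at most $2n+(q+1)\tau$ times $k\le T$.*

*Proof:* See Appendix C.

**Theorem 1.** *Consider (1) with (2). Let Assumption 1 hold, and let the data be generic.*

*(i) If (4) holds, $T\ge9(q+1)n$ and $\operatorname{rank}P=n$, then Problem I is solvable.*

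*(ii) If (4) fails, then for every finite $T$ there is an explanation with $\tilde W\ne W$.*

*Proof:* See Appendix D.

The rank condition can be checked from the data. It is automatic when the social layer is controllable from the followers.

**Corollary 1.** *Let Assumption 1 hold, and let the vectors $W^re_i$, with $r\ge0$ and $i\in\mathbb I$, span $\mathbb R^n$. For generic data and $T\ge9(q+1)n$, Problem I is solvable if and only if (4) holds.*

*Proof:* Suppose that $0\ne\xi\in\ker P$. Then $\xi$ is not silent, and $\xi^\top x(k)$ is constant for $n\le k\le T$. Lemma 3(ii) with $\mathcal L=\mathcal K(\xi,\xi^\top x(n))$ gives $T-n+1\le2n+(q+1)(n+1)$, which is false. Hence $\operatorname{rank}P=n$, and Theorem 1 applies. ∎

The next result shows that the order $qn$ is optimal when $q=m+1$.

**Proposition 1.** *Fix $s,\beta,\gamma$ and the non-followers' rows of $W$, with $\sum_d\beta_{id}<1$ for all $i$. If $(q-m)T<q(n-1)$, then Problem I is unsolvable for almost every choice of the followers' rows of $W$ and of the messages.*

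*Proof:* See Appendix E.

**Remark 2.** Genericity of the messages cannot be dropped. If source $d$ repeats the opinion of an individual $j\notin\mathbb F_d$, then $w_{ij}$ and $\beta_{id}$ enter (1) only through their sum.

Assumption 1(a) cannot be dropped either. Let two sources have the same audience and the same parameters $\beta_i,\gamma_i$, and let $u_1<x_i<u_2$ for all followers. Their joint contribution to (3) is

$$\beta_i(u_1+u_2-2s_i)+\gamma_i(u_1-u_2)(u_1+u_2-z_i).$$

A common factor in the $\gamma_i$ can then be traded against $u_1-u_2$, however large the audience is.

### B. Explicit Solution for One Source

Let $m=1$. Suppose that individuals 1 and 2 are followers, and that the source stays on a fixed side of each, so that $c_i=c_{i1}$ is constant. Write $\beta_i=\beta_{i1}$ and $y_i=x_i(k+1)$, and define

$$\omega_i(x)=\ell_i(x)-\frac{c_i}4\Big(x_i-s_i-\frac{\beta_i}{c_i}\Big)^2,\qquad t_i=\frac12\Big(x_i+s_i-\frac{\beta_i}{c_i}\Big),\qquad Y_i=\frac{y_i-\omega_i(x)}{c_i}.$$

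Completing the square in (3) gives $Y_i=(u-t_i)^2$. With $t=t_1-t_2$, it follows that $Y_2-Y_1-t^2=2t(u-t_1)$. Every observed point $(x,y_1,y_2)$ is therefore a zero of

$$\Psi=(Y_2-Y_1-t^2)^2-4t^2Y_1 .$$

The quartic terms cancel, so $\Psi$ is a cubic.

Suppose that the polynomials of degree at most three that vanish on the data form a one-dimensional space. This is a rank test, and it yields $\Psi$ up to a constant factor. The discriminant of $\Psi$ in $y_2$ is a nonzero multiple of $t^2(y_1-\omega_1(x))$, so its root in $y_1$ is the polynomial $\omega_1$. Writing $[\cdot]\,\omega_1$ for a coefficient, we obtain

$$w_{1j}=[x_j]\,\omega_1\ \ (j\ne1),\qquad c_1=-4[x_1^2]\,\omega_1,\qquad\beta_1=2[x_1]\,\omega_1-c_1s_1 .$$

Row 2 follows by symmetry. Whenever $t\neq0$, the hidden message is $u=t_1+(Y_2-Y_1-t^2)/(2t)$.

## IV. Inference Problem II

Without bias, the familiar feedback ambiguity of linear systems with unknown inputs is compatible with all the constraints of (1).

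**Proposition 2.** *Let $\gamma=0$. Suppose that $j\notin\mathbb F_d$, and that $u_d(k)\in[\varepsilon,1-\varepsilon]$ for all $k$, where $\varepsilon>0$. Then the whole trajectory has an explanation with $\tilde W\ne W$.*

*Proof:* Put $\tilde u_d=(u_d-\varepsilon x_j)/(1-\varepsilon)\in[0,1]$. Then

$$u_d-s_i=(1-\varepsilon)(\tilde u_d-s_i)+\varepsilon(x_j-s_i).$$

For $i\in\mathbb F_d$, take $\tilde\beta_{id}=(1-\varepsilon)\beta_{id}$ and $\tilde w_{ij}=w_{ij}+\varepsilon\beta_{id}$, and leave everything else unchanged. ∎

This explanation makes $j$ a neighbor of the entire audience, whether or not (4) holds. The uniqueness in Theorem 1 is thus due to the bias.

## V. Inference Problem III

We now allow an explanation to use arbitrary functions $\tilde g_{id}\in C^2[0,1]$. An infinite trajectory is *rich* if the closure of $\{(x(k),u(k)):k\ge0\}$ has nonempty interior in $\mathbb R^{n+m}$.

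**Theorem 2.** *Fix $s$, the audiences, and a nonconstant real-analytic function $g^0_{id}$ on $[0,1]$ for each link. Consider either of the following families of bias functions.*

*(i) Condition (4) holds, and $g_{id}=g^0_{id}+p_{id}$, where the $p_{id}$ are polynomials of degree less than $3n^2$.*

*(ii) $|\mathbb F(S)|\ge|S|+2$ for all $S\ne\emptyset$, and $g_{id}=\lambda_{id}g^0_{id}$.*

*For almost every $(p_{id})$, respectively $(\lambda_{id})$, every explanation of every rich trajectory of a model (1) with these bias functions has $\tilde W=W$. If $m=1$, case (ii) holds for all nonzero $\lambda_{id}$.*

*Proof:* See Appendix F.

**Remark 3.** Richness holds almost surely under the following conditions:

- the messages are independent and uniform on $[0,1]$;
- $\sum_jw_{ij}+\sum_d\max|g'_{id}|<1$ for all $i$;
- some constant message $u^*\in(0,1)^m$ has an equilibrium $x^*$ with $x_i^*\ne u_d^*$ on all links, at which the linearization is controllable.

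Indeed, every finite string of messages is then approximated arbitrarily well somewhere in the sequence. By contraction, a long run near $u^*$ brings the state near $x^*$. So the closure contains every $(x,u)$ with $x$ reachable from $x^*$, and these points include an open set.

## VI. Examples

### A. One Source

Consider the twelve-person network of [1, Sec. VI-A], in which individuals 1–4 follow one source. Assumption 1 and (4) hold. Starting from $e_1,\dots,e_4$ and applying $W$ repeatedly, the span acquires, in order,

$$e_5,\quad e_6,\quad 5e_7+2e_{12},\quad e_8,\quad e_9,\quad e_{10},\quad e_{11},\quad 2e_7+5e_{12}.$$

It is therefore $\mathbb R^{12}$, and Corollary 1 applies. For generic data, 540 steps determine the network, the four followers, their bias parameters and all 540 unobserved messages.

### B. Overlapping Audiences

Let five sources share the same audience, with generic slopes on the links, and let the social layer be controllable from that audience. For generic data and $T\ge63n$, an audience of six determines everything, although no source has a follower of its own. With an audience of five, no finite record determines $W$.

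## VII. Conclusion

Confirmation bias can take the place of controlling and observing the information sources. For the nondegenerate piecewise-linear model with generic, full-rank data, the exact requirement is that every set of sources be outnumbered by its followers. For a generic unknown analytic bias and a rich trajectory, the same requirement suffices for the social weights.

These are uniqueness results for exact data, and we gave explicit formulas only in the setting of Section III-B. Stability under noise and efficient algorithms for many sources remain open.

## Appendix A: Proof of Lemma 1

Freeze all signs at the values they take along the trajectory. Then $x(k)$ is the value of a polynomial map $X_k$ in $s$ and the messages, with coefficients in $\mathbb Q(\theta)$.

The map $X_k$ vanishes at the origin, and the terms of (3) that contain $c_{id}$ are of second order there. Hence the Jacobian $V_k=\partial X_k/\partial s$ at the origin satisfies

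$$V_0=I,\qquad V_{k+1}=\operatorname{diag}\Big(1-\sum_jw_{ij}-\sum_d\beta_{id}\Big)+WV_k .$$

By induction, $V_k$ is nonnegative with row sums at most one. For $k\ge1$, the followers' row sums are less than one. So the $\mathbb I\times\mathbb I$ block of $I+V_k$ is invertible for every $k\ge0$. The polynomials $s_i+X_{k,i}$, $i\in\mathbb I$, are therefore algebraically independent, and so are their values $z_i(k)$ at generic data.

Hall's theorem [12] states that a set of sources can be matched to distinct followers if and only if $|\mathbb F(S)|\ge|S|$ for each of its subsets $S$. Thus (4) and Assumption 1(a) give $\operatorname{rank}C=m$.

Since $|\mathbb F(S)|>|S|$, there is a nonzero vector $\zeta$ over $\mathbb Q(\theta)$, supported on $\mathbb F(S)$, with $\zeta^\top C_S=0$. Suppose that $\operatorname{rank}[C_S\ B_S]=|S|$. Then $\zeta^\top B_S=0$ too, that is,

$$\sum_i\zeta_i(\beta_{id}-c_{id}z_i)=0\qquad(d\in S).$$

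By independence of the $z_i$, we have $\zeta_ic_{id}=0$ for all $i$ and all $d\in S$. This gives $\zeta=0$, a contradiction. ∎

## Appendix B: Proof of Lemma 2

We first show that $u$ is the only complex solution $u'$ of $f(u')=f(u)$. Otherwise, let $S\neq\emptyset$ be the set of coordinates in which $u'$ differs from $u$. For $d\in S$, put $a_d=u_d^2-u_d'^2$ and $b_d=u_d-u_d'$.

The vector $(a,b)$ lies in the kernel of $[C_S\ B_S]$. This kernel has a basis over $\mathcal E$, and its dimension is less than $|S|$ by (5). Hence $\operatorname{trdeg}(\mathcal E(a,b)/\mathcal E)<|S|$. But $u_d=(a_d/b_d+b_d)/2$ for $d\in S$, which contradicts the independence of the $u_d$.

Every automorphism of $\mathbb C$ that fixes the field $\mathcal E(f(u))$ pointwise therefore fixes $u$. So the entries of $u$ lie in $\mathcal E(f(u))\subset\mathcal E(v)$, and $u=\psi(v)$ for a rational map $\psi$ over $\mathcal E$. It follows that the $m$ entries of $v$ are algebraically independent over $\mathcal E$. Hence $f(\psi(y))=\tilde f(y)$ as an identity of rational maps.

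Since $C$ is injective, there are $\kappa,\kappa'>0$ with $\|f(y)\|\ge\kappa\|y\|^2-\kappa'$ on $\mathbb C^m$. Since $\tilde f$ has degree at most two, $\|\psi(y)\|\le\kappa''(1+\|y\|)$ wherever $\psi$ is defined. By Riemann's extension theorem and Liouville's theorem, $\psi$ is affine: $\psi(y)=Ay+\eta$, with $A$ and $\eta$ over $\mathcal E$.

For $j\ne l$, the monomial $y_jy_l$ does not occur in $\tilde f$. Its coefficient in $f(\psi(y))$ is $2C(Ae_j\circ Ae_l)$, so $Ae_j\circ Ae_l=0$. Thus each row of $A$ has at most one nonzero entry. Finally, $A$ is invertible because the entries of $u=Av+\eta$ are algebraically independent. This gives the stated form. ∎

## Appendix C: Proof of Lemma 3

(i) Genericity gives $\operatorname{trdeg}(\mathcal L_T/\mathcal K)\ge mT$. Passing from $\mathcal L_k$ to $\mathcal L_{k+1}$ adds $m$ to the transcendence degree at a free step, and at most $m-1$ otherwise. If $N$ steps are not free, then $mT\le\tau+mT-N$.

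(ii) Let $r$ be the least integer such that $\zeta=(W^\top)^r\xi$ has a nonzero entry at a follower. By the Cayley–Hamilton theorem, $r\le n-1$. The vectors $(W^\top)^j\xi$ with $j<r$ annihilate the source terms in (1), so

$$\xi^\top x(k+r)-\zeta^\top x(k)\in\mathcal L .$$

Choose $d$ such that $\zeta$ does not vanish on $\mathbb F_d$, and put $\nu=|\mathbb F_d|$.

Let $C_l(k)$ be column $l$ of $C(k)$, and put $D_l(k)=\operatorname{diag}C_l(k)$ and $M(k)=W+\operatorname{diag}(s)\sum_lD_l(k)$. Then (3) reads

$$x(k+1)=\Big(M(k)-\sum_lu_l(k)D_l(k)\Big)x(k)+C(k)u(k)^{\circ2}+a_k(u(k)),$$

where $a_k$ is an affine map over $\mathcal K$. For $k\ge\nu+1$, expand $x(k)$ as a polynomial in the messages of the preceding $\nu+1$ steps, with coefficients in $\mathcal L_{k-\nu-1}$. We claim that the coefficient vectors of some $\nu$ nonconstant monomials form a basis of the space of vectors supported on $\mathbb F_d$.

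Under (b2), take the monomials $u_d(k-1)\cdots u_d(k-t+1)\,u_d(k-t)^2$ for $1\le t\le\nu$. Their coefficients are

$$\pm D_d(k-1)\cdots D_d(k-t+1)\,C_d(k-t).$$

These vectors have entries $\pm\gamma_{id}^{\,t}$, so they form a basis.

Under (b1), take the monomials $u_d(k-1)\,u_d(k-t)^2$ for $2\le t\le\nu+1$. Their coefficients are

$$-D_d(k-1)\,M(k-2)\cdots M(k-t+1)\,C_d(k-t),$$

which are supported on $\mathbb F_d$. As a polynomial in $s$, entry $i\in\mathbb F_d$ has top-degree part $\kappa_{it}s_i^{t-2}$, and $\kappa_{it}\ne0$ by (b1). The polynomial $\det[\kappa_{it}s_i^{t-2}]$ is nonzero, because distinct permutations give distinct monomials. It is the top-degree part of the determinant of the coefficient vectors. That determinant is therefore nonzero at generic $s$, which proves the claim.

Consequently $\zeta^\top x(k)$ is a nonconstant polynomial in these messages. If all $\nu+1$ steps are free, it does not belong to $\mathcal L$. Each step that is not free affects at most $\nu+1\le q+1$ values of $k$. Adding the first $r+\nu+1\le2n$ times and using (i) gives the bound. ∎

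## Appendix D: Proof of Theorem 1

### Sufficiency

By (4), $m+1\le q\le n$. Fix an explanation and an individual $i_0$, and let $R=\mathbb I\cup\{i_0\}$. Let $\mathcal L$ be generated over $\mathcal K$ by the rows in $R$ of $\tilde W,\tilde\beta,\tilde\gamma$. Then

$$\tau=\operatorname{trdeg}(\mathcal L/\mathcal K)\le(q+1)(n-1+2m)\le3(q+1)(n-1).$$

Call step $k$ *regular* if $k\ge1$ and both $k-1$ and $k$ are $\mathcal L$-free. By Lemma 3(i), at most $2\tau+1$ steps are not regular. Hence more than $3(q+1)n$ steps are regular.

*Step 1: the scales.* At a free step $k$, apply Lemma 2 to the rows in $R$ of (3), with $\mathcal E=\mathcal L_k$ and $v=\tilde u(k)$. Condition (5) holds by Lemma 1, since $C$ and $B$ vanish outside these rows. We obtain $\pi,\alpha,\eta$, all of which may depend on $k$. Comparing quadratic and linear coefficients gives, for $i\in R$,

$$\tilde c_{i\pi(d)}=\alpha_d^2c_{id},\qquad\tilde\beta_{i\pi(d)}-\tilde c_{i\pi(d)}z_i=\alpha_d\big(\beta_{id}-c_{id}z_i+2c_{id}\eta_d\big).\tag{6}$$

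Take two distinct followers $i,j\in\mathbb F_d$. Eliminating $\eta_d$ gives

$$(1-\alpha_d)(z_i-z_j)=\frac{\beta_{id}-\tilde\beta_{i\pi(d)}/\alpha_d}{c_{id}}-\frac{\beta_{jd}-\tilde\beta_{j\pi(d)}/\alpha_d}{c_{jd}}.\tag{7}$$

By (6), $\alpha_d$ is algebraic over $\mathcal L$, and so is the right side of (7).

Now let $k$ be regular. As a polynomial in $u(k-1)$, the difference $z_i(k)-z_j(k)$ has the coefficient $B_{id}(k-1)-B_{jd}(k-1)$ at $u_d(k-1)$. This coefficient is nonzero, because $z_i(k-1)$ and $z_j(k-1)$ are independent by Lemma 1. Since step $k-1$ is free, $z_i(k)-z_j(k)$ is transcendental over $\mathcal L$. Thus (7) forces $\alpha_d=1$.

*Step 2: the shifts.* At a regular step, (6) becomes

$$\tilde c_{i\pi(d)}=c_{id},\qquad\tilde\beta_{i\pi(d)}-\beta_{id}=2c_{id}\eta_d .\tag{8}$$

Summing over $d$ gives

$$(C\eta)_i=\delta_i,\qquad\text{where }\ \delta_i=\tfrac12\sum_d(\tilde\beta_{id}-\beta_{id}).\tag{9}$$

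The number $\delta_i$ does not depend on $k$, although the signs, $\pi$ and $\eta$ may. Let $\xi^i$ be the vector with entry $\delta_i$ at $i$ and entries $\tilde w_{ij}-w_{ij}$ at $j\ne i$. Comparing constant terms in $f(\psi(y))=\tilde f(y)$, and using (8), gives

$$(\xi^i)^\top\big(x(k)-s_i\mathbf 1\big)=\sum_{d:\,i\in\mathbb F_d}\eta_d(\beta_{id}+c_{id}\eta_d).\tag{10}$$

Let $\mathcal L'$ be generated over $\mathcal K$ by row $i$ of $\tilde W$ and of $\tilde\beta$. Its transcendence degree is at most $n-1+m\le2(n-1)$. It contains the entries of $\xi^i$ and, by (8), every $\eta_d$ that occurs in (10). So $(\xi^i)^\top x(k)\in\mathcal L'$ at every regular step. Since

$$3(q+1)n>2n+2(q+1)(n-1),$$

Lemma 3(ii) shows that $\xi^i$ is silent.

A silent vector vanishes at all followers, so $\delta_i=0$ for $i\in\mathbb I$. By (9) and $\operatorname{rank}C=m$, we have $\eta=0$ at every regular step. By (8), the rows in $R$ of $(\tilde\beta,\tilde\gamma)$ equal those of $(\beta,\gamma)$ up to one permutation of the columns. By (10), $(\xi^i)^\top x(k)$ is constant over the regular steps.

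*Step 3: the weights.* Put $\bar x(0)=s$ and $\bar x(k+1)=\ell(\bar x(k))$, so that $\bar x(k)\in\mathcal K^n$. By induction, every silent $\xi$ satisfies $\xi^\top x(k)=\xi^\top\bar x(k)$. Hence

$$\xi^\top\Delta(k)=\xi^\top W^k(\ell(s)-s).\tag{11}$$

Let $Z$ be the space of silent vectors $\xi$ for which $\xi^\top x(k)$ is constant over the regular steps, and let $p=\dim Z$. This space is defined by linear equations over $\mathcal K$. It contains the vectors $\xi^i$, $i\in R$, whose entries generate $\mathcal L$ over $\mathcal K$ by Step 2. Thus $\tau\le(q+1)p$, and at most $2(q+1)p+1$ steps are not regular.

We claim that every block of $n+1$ consecutive steps in $[n,T-1]$ contains at least $p$ steps that are not regular. Otherwise, fewer than $p$ linear conditions on $\xi\in Z$ make $\xi^\top x(k)$ constant on the block, and some $\xi\ne0$ satisfies them. Then (11) vanishes at $n$ consecutive times $k\ge n$.

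The matrix $W$ is invertible on the range of $W^n$. For $k\ge n$, the sequence (11) therefore obeys a linear recurrence of order at most $n$ that can be run in both directions. So it vanishes for all $k\ge n$, and $P\xi=0$. This contradicts $\operatorname{rank}P=n$ and proves the claim.

There are at least $2q+4$ disjoint blocks, because $n+(2q+4)(n+1)\le(3q+7)n\le T$. Hence $(2q+4)p\le2(q+1)p+1$, so $p=0$ and $\xi^i=0$ for $i\in R$.

The individual $i_0$ was arbitrary. The permutation in Step 2 does not depend on $i_0$, because the columns of $\gamma$ are distinct on $\mathbb I$. After relabeling, $\tilde\theta=\theta$.

*Step 4: the messages.* Now $\mathcal L=\mathcal K$, so every step is free. Taking absolute values in the first equation of (6), and using $\operatorname{rank}\gamma=m$, gives $\pi=\mathrm{id}$ and $\alpha_d=\pm1$. The right side of (7) then lies in $\mathbb Q(\theta)$, so Lemma 1 forces $\alpha_d=1$. Finally (6) gives $\eta=0$. Thus $\tilde u(k)=u(k)$ for every $k$.

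### Necessity

Let $S$ be a minimal nonempty set that violates (4). Since audiences are nonempty, minimality gives $|\mathbb F(S)|=|S|$. By Hall's theorem, $S$ can be matched to $\mathbb F(S)$.

At step $k$, consider the square block of the Jacobian $2C\operatorname{diag}(u)+B$ with rows $\mathbb F(S)$ and columns $S$. Its determinant is a polynomial in $u(k)$ over $\mathcal K(u(0),\dots,u(k-1))$. The coefficient of $\prod_{d\in S}u_d$ is nonzero by Assumption 1(a). So the block is invertible for generic data. Genericity also gives $0<u_d(k)<1$ and $u_d(k)\ne x_i(k)$.

Hold the observed opinions fixed. By the implicit function theorem at each of the $T$ steps, any sufficiently small change of the nonzero bias parameters and the weights in the rows $\mathbb F(S)$ can be offset by changing the messages of $S$. These messages enter no other row. In particular, for a link $(i,d)$ with $d\in S$ and any $j\ne i$, we may move a small amount from $\beta_{id}$ to $w_{ij}$. This respects the constraints of the model and changes $W$. (As always in topology inference, $n\ge2$.) ∎

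## Appendix E: Proof of Proposition 1

Consider the map from the followers' weights and the messages to the followers' opinions at times $1,\dots,T$. Its domain has dimension $q(n-1)+mT$, which exceeds the dimension $qT$ of its target.

Near almost every point, no tie $u_d(k)=x_i(k)$ occurs, and the map coincides with one of finitely many polynomial maps. Near almost every such point its rank is constant, so its fibers have positive dimension. The followers' opinions determine the other opinions through the fixed rows of $W$. Hence the data have infinitely many explanations. ∎

## Appendix F: Proof of Theorem 2

Write (1) as $x(k+1)=F(x(k),u(k))$, and put $\phi_{id}=g_{id}(|x_i-u_d|)(u_d-s_i)$. A *cell* is a nonempty subset of $(0,1)^{n+m}$ defined by prescribing a strict sign $\sigma_{id}$ of $x_i-u_d$ on each link. There are finitely many cells, each is open and convex, and $F$ is analytic on each. Define $n\times m$ matrices, supported on the links, by

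$$\begin{aligned}J_{id}&=\partial_{u_d}\phi_{id}=g_{id}-\sigma_{id}g_{id}'\,(u_d-s_i),\\ H_{id}&=\partial_{x_i}\partial_{u_d}\phi_{id}=\sigma_{id}g_{id}'-g_{id}''\,(u_d-s_i),\\ G_{id}&=\partial_{u_d}^2\phi_{id}=-2\sigma_{id}g_{id}'+g_{id}''\,(u_d-s_i).\end{aligned}\tag{12}$$

*Step 1: differential identities.* Assume that $J$ has rank $m$ on a dense open subset of every cell. This is verified for both families below. Take a rich trajectory and an explanation, and put $a=\tilde W-W$.

Choose an open set $O$, contained in one cell and in the closure of the trajectory, that $\Gamma(x,u)=(x,F(x,u))$ embeds onto an $(n+m)$-dimensional manifold $\mathcal M$. By compactness and continuity, every point of $\mathcal M$ has the form $(x,\tilde F(x,v))$ with $v\in[0,1]^m$. Extend the $\tilde g_{id}$ to $C^2$ functions on $\mathbb R$, and replace each $|x_i-v_d|$ by $\pm(x_i-v_d)$ in all possible ways. Then $\mathcal M$ is covered by the images of $[0,1]^{n+m}$ under finitely many $C^2$ maps $\tilde\Gamma$.

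The points of the cube at which a map $\tilde\Gamma$ is not an immersion have a compact image. By the area formula, this image has zero $(n+m)$-dimensional measure. The other points are covered by countably many closed balls, on a neighborhood of each of which $\tilde\Gamma$ is an embedding. By Baire's theorem, the image of one such ball contains a nonempty open subset of $\mathcal M$.

On a smaller open set, $\Gamma^{-1}\tilde\Gamma$ is thus a $C^2$ diffeomorphism $(x,v)\mapsto(x,U(x,v))$. It satisfies

$$\sum_d\phi_{id}\big(x_i,U_d(x,v)\big)=\sum_ja_{ij}x_j+\chi_i(x_i,v)$$

for some functions $\chi_i$. Put $h^j=\partial U/\partial x_j$. Differentiating in $x_j$, and then in $x_l$, gives

$$(Jh^j)_i=a_{ij}\qquad(i\ne j),\tag{13}$$

$$G(h^j\circ h^l)+(Hh^l)_j\,e_j+(Hh^j)_l\,e_l\in\operatorname{range}J\qquad(l\ne j).\tag{14}$$

Both hold on a nonempty open set of points $(x,u)$. It remains to deduce $a=0$.

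*Step 2: family (i).* Let $\mathcal T$ be the set of triples $(J,H,G)$ of matrices supported on the links such that every $J_{-j}$ has rank $m$. By (4), Hall's condition survives the deletion of any one individual. So $\mathcal T$ is open and has full measure. Call a triple in $\mathcal T$ *$a$-compatible* if (13) and (14) have a solution $h^1,\dots,h^n$. By (13), this solution is determined by $J$ and $a$.

Let $a\ne0$ have zero diagonal, and consider a compatible triple. Some $h^j_d$ is nonzero, and by (4) there is $l\in\mathbb F_d\setminus\{j\}$. Since $J_{-l}$ is injective, $e_l\notin\operatorname{range}J$. The entry $H_{ld}$ occurs in (14) only through the term $H_{ld}h^j_de_l$. It is therefore determined by the other entries. So the $a$-compatible triples form a semialgebraic set of dimension at most $\dim\mathcal T-1$.

It follows that the $n^2$-tuples of triples that are all compatible with one common $a\ne0$ form a semialgebraic set of dimension at most

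$$n(n-1)+n^2(\dim\mathcal T-1)<n^2\dim\mathcal T .$$

This set has measure zero.

In each cell, fix $n^2$ test points such that, on every link, $u_d\ne s_i$ and the $n^2$ values of $|x_i-u_d|$ are distinct. At such a point, (12) is an invertible linear function of $(g_{id},g'_{id},g''_{id})$. By Hermite interpolation, the map from $(p_{id})$ to the triples at the test points of a cell is an affine bijection. Hence, for almost every $(p_{id})$ and in every cell, these triples lie in $\mathcal T$ and no $a\ne0$ is compatible with all of them. By analyticity, the triple lies in $\mathcal T$ on a dense open subset of each cell, so Step 1 applies.

Finally, solve (13) for $h^j$ by least squares, and express (14) through the orthogonal projection onto $\operatorname{range}J$. Compatibility becomes the vanishing of rational functions of $(J,H,G)$ whose denominators do not vanish on $\mathcal T$. By Step 1, their numerators vanish on an open subset of a cell, and therefore on the whole cell. So $a$ is compatible with all test points of that cell, and $a=0$.

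*Step 3: family (ii).* On a cell, $|x_i-u_d|$ and $u_d$ vary independently. Since $g^0_{id}$ is nonconstant, (12) shows that for $\lambda_{id}\ne0$ neither $J_{id}$ nor $H_{id}$ vanishes identically. Fix a point of each cell at which all these entries are nonzero.

Hall's condition now survives the deletion of any two individuals. After such a deletion, some $m\times m$ minor of $J$, and likewise of $H$, is a nonzero polynomial in $(\lambda_{id})$ at the fixed point. So for almost every $(\lambda_{id})$, both matrices keep rank $m$ after the deletion of any two rows, on a dense open subset of each cell. If $m=1$, this holds for all nonzero $\lambda_{id}$.

Apply Step 1 within this subset, and regard $h^j$ as a function of $(x,u)$. For $i\ne j$, the vector $h^j$ is determined by the rows of (13) other than $i$ and $j$. These rows do not involve $x_i$, so $\partial h^j/\partial x_i=0$. Differentiating row $i$ of (13) in $x_i$ now gives $(Hh^j)_i=0$. Thus $H_{-j}h^j=0$, so $h^j=0$ for every $j$. By (13), $a=0$. ∎
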